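\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,epigraph}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\UUU}{\mathcal{U}}
\newcommand{\WWW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The price of remembering in statistical hypothesis testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\epigraph{In the practical use of our intellect,
  forgetting is as important a function as recollecting.}
{William James, ``The Principles of Psychology'', 1890}

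\begin{abstract}
  Vovk showed that test martingales that forget part of the data
  can be matched in the limit, up to a factor of $1-\epsilon$,
  by test martingales that forget nothing.
  His result holds almost surely under a null hypothesis
  consisting of finitely many mutually singular measures,
  and he asked whether these assumptions can be relaxed.
  We show that for conformal and pivotal test martingales both can be dropped,
  and that the conclusion then holds for every data sequence.
  For general test martingales we find the best factor
  in every dominated IID model with non-degenerate distributions:
  it is $1/r$, where $r$ is the Cantor--Bendixson rank of the model.
  In the Bernoulli and Gaussian models no positive factor is possible,
  although $1-\epsilon$ is attained outside a meagre set of parameter values.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

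To test a composite null hypothesis $(P_\theta\mid\theta\in\Theta)$ online,
one can run a test martingale $S^\theta$ against each $P_\theta$
and report $S_n:=\inf_\theta S^\theta_n$.
Many useful processes, including those of conformal testing,
become martingales only after part of the data has been forgotten.
How much is lost if forgetting is forbidden?

\citet[Proposition~6.2]{Vovk:2024} answers this question
for finite $\Theta$ and mutually singular $P_\theta$.
For every $\epsilon>0$ there are test martingales $\tilde S^\theta$
that forget nothing and whose infimum $\tilde S$ satisfies
\begin{equation}\label{eq:goal}
  \liminf_{n\to\infty}\tilde S_n
  \ge
  (1-\epsilon)\limsup_{n\to\infty}S_n
\end{equation}
almost surely under each $P_\theta$.
In Sect.~8 of his paper he poses the problem
of relaxing the assumptions or proving that this cannot be done.
Our solution has three parts.
\begin{itemize}
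\item
  For conformal and pivotal test martingales,
  \eqref{eq:goal} can be achieved in an arbitrary model and for every data sequence.
  The same is true of all test martingales when $\Theta$ is finite,
  with no singularity assumption (Theorem~\ref{thm:uniform}).
\item
  For general test martingales in a dominated IID model with non-degenerate distributions,
  $1-\epsilon$ has to be replaced by $(1-\epsilon)/r$,
  where $r$ is the Cantor--Bendixson rank of the model.
  This is a special case of our main result, Theorem~\ref{thm:price},
  which also covers nonlinear versions of \eqref{eq:goal}.
\item
  In the usual parametric IID models $r=\infty$,
  but \eqref{eq:goal} can still be achieved under $P_\theta$
  for all $\theta$ outside a meagre set (Theorem~\ref{thm:generic}).
\end{itemize}

Section~\ref{sec:history} discusses earlier work,
and Sect.~\ref{sec:framework} fixes the definitions.
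Conformal and pivotal testing are treated in Sect.~\ref{sec:conformal}.
Section~\ref{sec:price} states the results for general test martingales.
The positive ones are proved in Sect.~\ref{sec:upper}
and the negative ones in Sect.~\ref{sec:lower}.
Section~\ref{sec:conclusion} lists the remaining questions.

\section{From finite to infinite horizons}
\label{sec:history}

Test martingales go back to \citet{Ville:1939}.
Up to questions of measurability,
the processes dominated by their infima are the e-processes \citep{Ramdas/etal:2020}.
At a horizon fixed in advance forgetting brings no advantage,
since the final capital can be averaged backwards \citep[Proposition~6.1]{Vovk:2024}.
\citet{Koning/vanMeer:2025} develop backward averaging for general tests.
As they note, at an infinite horizon
the limit over time need not commute with the infimum over the null hypothesis.
This is the difficulty with \eqref{eq:goal} when $\Theta$ is infinite.

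The closest result for arbitrary models is due to \citet{Choe/Ramdas:2026}.
It uses the \emph{adjusters} of \citet{Shafer/etal:2011} and \citet{Dawid/etal:2011},
which are the increasing functions $f\ge0$ with $\int_1^\infty f(x)x^{-2}\dd x\le1$.
Choe and Ramdas show that an adjuster applied to the running maximum of an e-process
gives an e-process in every richer filtration.
This yields a version of \eqref{eq:goal} with $f(\limsup_nS_n)$ on the right.
It yields no constant factor, because every adjuster has $f(x)/x\to0$.
They also prove a converse,
characterizing the functions for which this recipe is valid in all testing problems.
Our question is different:
the model is fixed, $\tilde S$ may use the data in any way,
and it only has to catch up in the limit.

\citet{Ruf/etal:2023} study the limiting capital that e-processes can guarantee on a given event.
They show that it is governed by an outer measure that can exceed $\sup_\theta P_\theta$,
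and observe that the two agree under a condition of uniform approximation.
Their example with truncated Cauchy distributions uses the fact
that a finite stopping time cannot tell a measure from its close neighbours.
Our lower bound iterates this argument,
and our upper bound uses the same Carath\'eodory covers as their Lemma~2.1.

The topology that we put on $\Theta$ is that of \citet{LeCam/Schwartz:1960}.
The link between open sets and consistent tests is well known;
see \citet{Genin/Kelly:2017} and, for tests of power one,
\citet{Ram/Ramdas:2026} and \citet{Ramdas:2026}.
Lemma~\ref{lem:tests} is a simple result of this kind, and we claim no novelty for it.
The Cantor--Bendixson rank has appeared in inductive inference,
where it counts a learner's mind changes \citep{Apsitis:1994,Luo/Schulte:2005}.

\section{Testing with and without forgetting}
\label{sec:framework}

We follow the terminology of \citet{Vovk:2024}.
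The observations $Z_1,Z_2,\dots$ are the coordinates of $\Omega:=\mathbf{Z}^\infty$,
where $\mathbf{Z}$ is a measurable space,
and $\FFF_n:=\sigma(Z_1,\dots,Z_n)$ is the \emph{natural filtration}.
A \emph{model} is a non-empty family $(P_\theta\mid\theta\in\Theta)$
of probability measures on $\Omega$; the expectation under $P_\theta$ is $\E^\theta$.

A \emph{test martingale} is a martingale with values in $[0,\infty)$ starting from~1.
In a \emph{family of test martingales} $(S^\theta)$,
each $S^\theta$ is a test martingale under $P_\theta$
for some filtration contained in the natural one.
We allow this filtration to depend on $\theta$,
and we always write $S_n:=\inf_\theta S^\theta_n$.
A \emph{natural test} is a process $\tilde S_n=\inf_\theta\tilde S^\theta_n$,
where each $\tilde S^\theta$ is a test martingale under $P_\theta$ for the natural filtration.
No measurability in $\theta$ is assumed.
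Throughout, $\epsilon\in(0,1)$.

An \emph{increasing process} is a sequence $0\le I_0\le I_1\le\cdots$
of finite random variables adapted to the natural filtration;
its limit is $I_\infty$.
All our natural tests will come from the following lemma.

\begin{lemma}\label{lem:increasing}
  Let $0<C<\infty$, and let $I^\theta$ be increasing processes
  with $\E^\theta I^\theta_\infty\le C$ for all $\theta$.
  There is a natural test such that $C\tilde S_n\ge\inf_\theta I^\theta_n$
  for all $n$, everywhere on $\Omega$.
\end{lemma}

\begin{proof}
  Let $C\tilde S^\theta_n$ be the maximum of $I^\theta_n$ and a finite version of
  $\E^\theta(I^\theta_\infty\mid\FFF_n)+C-\E^\theta I^\theta_\infty$.
  Taking the maximum changes the latter only on a $P_\theta$-null set.
\end{proof}

We will also need a bound on the fluctuations of a test martingale
that does not depend on the martingale.

\begin{lemma}\label{lem:flat}
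  For every $\eta>0$ there is $\kappa(\eta)>0$ with the following property.
  For any test martingale $M$ in any filtration,
  the sequence $u_n:=\E e^{-M_n}$ increases to a limit $u_\infty\le1$,
  and, for $m<n\le\infty$,
  \[
    u_n-u_m\le\kappa(\eta)
    \quad\Longrightarrow\quad
    P\Bigl(\sup_{m\le k\le n}\lvert M_k-M_m\rvert>\eta\Bigr)\le\eta.
  \]
\end{lemma}

\begin{proof}
  The process $e^{-M}$ is a bounded submartingale, so $u_n$ increases.
  Let $n<\infty$; the case $n=\infty$ follows by passing to the limit.
  Let $T$ be the first $k\in[m,n]$ with $\lvert M_k-M_m\rvert>\eta$, or $n$ if there is none,
  and put $\Delta:=M_T-M_m$.
  The function $\psi(x):=e^{-x}-1+x$ is nonnegative
  and is at least $\psi(\eta)>0$ when $\lvert x\rvert\ge\eta$.
  By optional stopping,
  \begin{align*}
    u_n-u_m
    &\ge\E\bigl(e^{-M_m}(e^{-\Delta}-1)\bigr)
    =\E\bigl(e^{-M_m}\psi(\Delta)\bigr)\\
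    &\ge e^{-2/\eta}\psi(\eta)\,P(M_m\le2/\eta,\ \lvert\Delta\rvert>\eta).
  \end{align*}
  Since $P(M_m>2/\eta)\le\eta/2$,
  we can take $\kappa(\eta):=\eta e^{-2/\eta}\psi(\eta)/2$.
\end{proof}

\section{Conformal testing does not need forgetting in the limit}
\label{sec:conformal}

Call a family of test martingales \emph{uniformly convergent} if the functions
\begin{equation}\label{eq:u}
  u_n(\theta):=\E^\theta e^{-S^\theta_n}
\end{equation}
converge uniformly on $\Theta$.
They always converge pointwise.
Hence every family with finite $\Theta$ is uniformly convergent,
and so is every family for which the distribution of $S^\theta_n$ under $P_\theta$
does not depend on $\theta$.

\begin{theorem}\label{thm:uniform}
  Let $(S^\theta)$ be a uniformly convergent family of test martingales in an arbitrary model.
  For every $\epsilon$ there are constants $c_n\uparrow\infty$ and a natural test such that
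  \begin{equation}\label{eq:capped}
    \tilde S_n\ge(1-\epsilon)\max_{m\le n}\,(S_m\wedge c_m)
  \end{equation}
  for all $n$, everywhere on $\Omega$.
  In particular, \eqref{eq:goal} holds for every data sequence.
\end{theorem}

Vovk's proposition is a special case.
Even for finite $\Theta$ the theorem says more,
since its conclusion remains in force when the null hypothesis is false.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
  Put $\eta_k:=\epsilon2^{-k}/(k+2)$ for $k\ge1$.
  Choose $N_1<N_2<\cdots$ so that
  $u_\infty(\theta)-u_{N_k}(\theta)\le\kappa(\eta_k)$ for all $\theta$.
  Let $c_n$ be the number of $k$ with $N_k\le n$, and set
  \[
    I^\theta_n:=\max_{m\le n}\,(S^\theta_m\wedge c_m).
  \]
  Fix $\theta$, and let $S^\theta_\infty$ be the $P_\theta$-almost sure limit of $S^\theta_n$.
  Almost surely,
  \[
    I^\theta_\infty
    \le
    S^\theta_\infty
    +
    \sum_{k\ge1}
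    \Bigl(k\wedge\sup_{m\ge N_k}S^\theta_m-S^\theta_\infty\Bigr)^+.
  \]
  The $k$th term of the sum is at most $k$,
  and by Lemma~\ref{lem:flat} it is at most $2\eta_k$ with probability at least $1-\eta_k$.
  Its expectation is therefore at most $(k+2)\eta_k=\epsilon2^{-k}$.
  Fatou's lemma gives $\E^\theta S^\theta_\infty\le1$, and so
  $\E^\theta I^\theta_\infty\le1+\epsilon<1/(1-\epsilon)$.
  Now \eqref{eq:capped} follows from Lemma~\ref{lem:increasing}.
  It implies \eqref{eq:goal} because $\sup_m(S_m\wedge c_m)\ge\limsup_mS_m$.
\end{proof}

A pivotal test martingale bets on a transformed sequence of observations
whose distribution is the same under all $P_\theta$,
so the theorem applies to it.
A conformal test martingale $S$ bets on p-values
that are independent and uniform under all $P_\theta$ \citep[Sect.~3.3]{Vovk:2024}.
The p-values also depend on independent random numbers $\tau_1,\tau_2,\dots$,
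and the theorem applies once the pairs $(Z_n,\tau_n)$ are regarded as the observations.
We can then remove the randomization as well.
Let $\E^\tau$ denote averaging over the random numbers.

\begin{corollary}
  Let $S$ be a conformal test martingale for the exchangeability model,
  or for any other model agreeing with an online compression model.
  For every $\epsilon$ there is a natural test, not using the random numbers,
  such that for every data sequence
  \[
    \liminf_{n\to\infty}\tilde S_n\ge(1-\epsilon)\,\E^\tau\limsup_{n\to\infty}S_n.
  \]
\end{corollary}

\begin{proof}
  The process $I=I^\theta$ of the previous proof does not depend on $\theta$.
  By Fubini's theorem, Lemma~\ref{lem:increasing} applies to $\E^\tau I_n$ with $C=1/(1-\epsilon)$.
  By monotone convergence, $\E^\tau I_n\to\E^\tau I_\infty\ge\E^\tau\limsup_nS_n$.
\end{proof}

\section{The price of remembering}
\label{sec:price}

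We now allow arbitrary families of test martingales.
From here on the measures $P_\theta$ are assumed to be distinct.

\subsection{The rank of a model}

A function on $\Omega$ is \emph{local} if it is bounded and $\FFF_n$-measurable for some $n$;
an event is local if its indicator is.
We give $\Theta$ the weakest topology
in which $\theta\mapsto\E^\theta g$ is continuous for each local $g$.
This topology is Hausdorff and regular.
Let $\Theta^{(0)}:=\Theta$,
and obtain $\Theta^{(j+1)}$ from $\Theta^{(j)}$ by removing its isolated points.
The (Cantor--Bendixson) \emph{rank} of the model
is the least integer $r$ with $\Theta^{(r)}=\emptyset$,
or $\infty$ if there is no such integer.
Rank~1 means that $\Theta$ is discrete.

A model is \emph{dominated IID} if $P_\theta=Q_\theta^\infty$,
all $Q_\theta$ have densities with respect to one probability measure $\mu$,
and the $\sigma$-algebra on $\mathbf{Z}$ is countably generated.
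The $L^1(\mu)$ distance between densities then makes $\Theta$ a separable metric space,
whose topology is at least as strong as ours.
Consequently, in our topology,
every open cover of a subset of $\Theta$ has a countable subcover,
and discrete subsets and disjoint families of non-empty open sets are countable.
In particular, a dominated IID model of finite rank is countable.
We call the model \emph{non-degenerate} if no $Q_\theta$ takes only the values 0 and~1.

For the Bernoulli model with $\theta\in(0,1)$ and for the Gaussian model,
our topology is the usual one on the parameters.
Indeed, the densities are $L^1$-continuous in the parameters,
and the parameters are continuous functions of one or two probabilities $Q_\theta(B)$.
Both models have infinite rank.

\subsection{The exact price}

Let $f:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing,
with $f(\infty):=\sup f$.
The \emph{price} $\Pi(f)$ is the infimum of the numbers $C\in(0,\infty)$ such that,
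for every family of test martingales, some natural test satisfies
\begin{equation}\label{eq:price}
  C\liminf_{n\to\infty}\tilde S_n
  \ge
  f\Bigl(\limsup_{n\to\infty}S_n\Bigr)
\end{equation}
almost surely under each $P_\theta$; here $\inf\emptyset:=\infty$.
Define
\[
  V_r(f):=\sup_M\E\max_{1\le j\le r}f(M_j)\quad(1\le r<\infty),
  \qquad
  V_\infty(f):=\int_1^\infty\frac{f(x)}{x^2}\dd x,
\]
where $M=(M_0,\dots,M_r)$ ranges over all test martingales on all probability spaces.

\begin{theorem}\label{thm:price}
  In a non-degenerate dominated IID model of rank $r\in\{1,2,\dots,\infty\}$,
  we have $\Pi(f)=V_r(f)$ for every continuous nondecreasing $f\ge0$.
\end{theorem}

To interpret the theorem we need two facts:
\begin{equation}\label{eq:V}
  V_r(f)\uparrow V_\infty(f)\text{ as }r\to\infty,
  \qquad
  V_r(\mathrm{id})=r,
\end{equation}
where $\mathrm{id}(x):=x$.
Let $\xi$ be uniform on $(0,1)$, so that $V_\infty(f)=\E f(1/\xi)$.
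Ville's inequality says that the supremum of a test martingale
is stochastically dominated by $1/\xi$; hence $V_r(f)\le V_\infty(f)$.
For $1=x_1<\dots<x_r$, the martingale $M_j:=x_j\ind_{\{\xi\le1/x_j\}}$
has as its maximum the largest $x_j$ not exceeding $1/\xi$.
Refining and extending this grid proves the first fact.
The grid $x_j=b^{j-1}$ gives $\E\max_jM_j=1+(r-1)(1-1/b)$, which tends to $r$ as $b\to\infty$.
Since always $\E\max_{1\le j\le r}M_j\le\sum_{j=1}^r\E M_j=r$, the second fact follows.

\begin{corollary}\label{cor:constant}
  Consider a non-degenerate dominated IID model of rank $r$.
  \begin{enumerate}[(a)]
  \item
    The supremum of the factors that can replace $1-\epsilon$ in \eqref{eq:goal},
    for all families of test martingales and almost surely under each $P_\theta$, is $1/r$.
    In particular, the conclusion of Vovk's proposition holds for all families
    if and only if $\Theta$ is discrete.
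  \item
    If $r=\infty$, there is a single process $S$,
    which is a test martingale in one filtration under every IID measure,
    such that no natural test and no $c>0$ satisfy
    $\limsup_n\tilde S_n\ge c\lim_nS_n$ almost surely under each $P_\theta$.
  \end{enumerate}
\end{corollary}

Part (a) is immediate from the theorem and \eqref{eq:V};
part (b) is proved in Sect.~\ref{sec:lower}.
For $r=\infty$ the theorem also says that $\Pi(f)\le1$ only if $f$ is an adjuster.
Thus the guarantee of \citet{Choe/Ramdas:2026} is optimal already in the Bernoulli model,
among all natural tests, and even if it is required only in the limit.

All finite ranks occur inside the Bernoulli model.
The parameter set
\[
  \Bigl\{\tfrac12+4^{-k_1}+\dots+4^{-k_j}\Bigm|0\le j<r,\ 1\le k_1<\dots<k_j\Bigr\}
\]
has rank $r$, since removing its isolated points removes those with $j=r-1$.
For example, Vovk's proposition extends to $\Theta=\{\frac12+4^{-k}\mid k\ge1\}$,
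but adding the single point $\frac12$ halves the best factor.
The measures here are mutually singular,
so ``finite'' cannot be replaced by ``countable'' in that proposition.

\subsection{Two complements}

The upper bound in Theorem~\ref{thm:price} has a version without independence.

\begin{theorem}\label{thm:compact}
  Let the model be countable, compact, and of finite rank $r$, and let $V_r(f)<C<\infty$.
  For every family of test martingales,
  some natural test satisfies \eqref{eq:price} for every data sequence.
\end{theorem}

For instance, let the observations be independent,
with distributions taken from a given finite set of at least two elements,
and let the distribution change at most $k$ times.
This model is countable and compact and has rank $k+1$,
so the factor $(1-\epsilon)/(k+1)$ can always be achieved.

In the Bernoulli and Gaussian models,
the failure of \eqref{eq:goal} can be confined to a topologically small set of parameters.
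Recall that a set is \emph{meagre} if it is a countable union of nowhere dense sets,
and that in a \emph{Baire space} no non-empty open set is meagre.

\begin{theorem}\label{thm:generic}
  Let the model be dominated IID, and let $\Theta$ be a Baire space.
  For every family of test martingales and every $\epsilon$,
  there are a natural test and a meagre set $\Theta_0\subseteq\Theta$
  such that \eqref{eq:goal} holds $P_\theta$-almost surely for each $\theta\notin\Theta_0$.
\end{theorem}

The natural test here is still an infimum over the whole of $\Theta$.
Only its performance is given up on $\Theta_0$; its validity is not.

\section{How natural tests catch up}
\label{sec:upper}

\subsection{Patching local bets together}

\begin{lemma}\label{lem:tests}
  In a dominated IID model, let $U\subseteq\Theta$ be open and $\delta>0$.
  There is an increasing process $H$ such that
  $\E^\theta H_\infty\le\delta$ for all $\theta\notin U$
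  and $P_\theta(H_\infty=\infty)=1$ for all $\theta\in U$.
\end{lemma}

\begin{proof}
  For $\theta_0\in U$ there are $a>0$ and finitely many bounded measurable functions $g_j$
  of the first $m$ observations such that $U$ contains every $\theta$ with
  $\max_j\lvert\E^\theta g_j-\E^{\theta_0}g_j\rvert<2a$.
  Let $O$ be the neighbourhood of $\theta_0$ on which this maximum is less than $a$.
  Let $B_t$ be the event that, for each $j$,
  the average of $g_j$ over the first $t$ disjoint blocks of $m$ observations
  differs from $\E^{\theta_0}g_j$ by less than $a$.
  By Chebyshev's inequality, $\sup_{\theta\notin U}P_\theta(B_t)\to0$.
  For $\theta\in O$, the strong law of large numbers shows
  that $P_\theta$-almost surely $B_t$ occurs for all large $t$.

  Cover $U$ by countably many such neighbourhoods $O_i$, with events $B^i_t$.
  Choose $t(i,l)\ge l$ so that $P_\theta(B^i_{t(i,l)})\le\delta2^{-i-l}$ for $\theta\notin U$.
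  Let $H_n$ be the number of pairs $i,l\in\{1,\dots,n\}$
  for which $B^i_{t(i,l)}$ belongs to $\FFF_n$ and occurs.
\end{proof}

The next lemma is the step that exchanges the limit over $n$ and the infimum over $\theta$.

\begin{lemma}\label{lem:patch}
  Let $(U_i,Y_i)$ be countably many pairs,
  each consisting of an open set $U_i\subseteq\Theta$ and a local function $Y_i\ge0$.
  Put $Y^\theta:=\sup\{Y_i\mid\theta\in U_i\}$, where $\sup\emptyset:=0$,
  and suppose $\sup_\theta\E^\theta Y^\theta<C<\infty$.
  \begin{enumerate}[(a)]
  \item
    If $\Theta$ is compact, some natural test satisfies
    $C\liminf_n\tilde S_n\ge\inf_\theta Y^\theta$ everywhere.
  \item
    If the model is dominated IID, some natural test satisfies
    $C\liminf_n\tilde S_n\ge Y^\theta$ $P_\theta$-almost surely for each $\theta$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $J^\theta_n$ be the maximum of 0 and those $Y_i$
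  for which $i\le n$, $\theta\in U_i$, and $Y_i$ is $\FFF_n$-measurable.
  This is an increasing process with limit $Y^\theta$.

  (a) Apply Lemma~\ref{lem:increasing} to $(J^\theta)$.
  If $0\le y<\inf_\theta Y^\theta(\omega)$,
  the sets $U_i$ with $Y_i(\omega)>y$ cover $\Theta$.
  Finitely many of them suffice,
  so $\inf_\theta J^\theta_n(\omega)>y$ for all large $n$.

  (b) Put $\delta:=C-\sup_\theta\E^\theta Y^\theta$,
  and let $H^i$ be given by Lemma~\ref{lem:tests} for $U_i$ and $\delta2^{-i}$.
  Apply Lemma~\ref{lem:increasing} to
  \[
    I^\theta_n:=J^\theta_n+\sum_{i\le n:\ \theta\notin U_i}H^i_n.
  \]
  For each $i$ and all large $n$ we have $\inf_{\theta'}I^{\theta'}_n\ge Y_i\wedge H^i_n$.
  If $\theta\in U_i$, the right-hand side tends to $Y_i$ $P_\theta$-almost surely.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:compact}
and of $\Pi(f)\le V_r(f)$ in Theorem~\ref{thm:price}]
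  Fix a family $(S^\theta)$ and a number $C$ with $V_r(f)<C<\infty$.
  For $r=\infty$ we use the known argument for adjusters:
  by Ville's inequality, Lemma~\ref{lem:increasing} applies to
  $I^\theta_n:=f(\max_{m\le n}S^\theta_m)$, and \eqref{eq:price} follows.

  Let $r<\infty$.
  Then $\Theta$ is countable, so $S_n$ is $\FFF_n$-measurable.
  Put $X:=\limsup_nS_n$.
  Since $X\le\lim_nS^\theta_n$ $P_\theta$-almost surely, $\E^\theta X\le1$.
  A martingale that jumps to $x\ge1$ with probability $1/x$ shows that $f(x)\le xV_r(f)$.
  Hence $f(X)$ is integrable under each $P_\theta$.
  Fix $\delta>0$ with $V_r(f)+2r\delta<C$.

  \emph{Step 1: a local approximation.}
  We construct, for each $\theta$, a local $W_\theta\ge0$
  and deterministic times $n(\theta,\theta')$ such that
  \begin{align}
    \E^\theta\bigl(f(X)-W_\theta\bigr)^+&<\delta,
    \label{eq:W1}\\
    \E^{\theta'}\bigl(W_\theta-f(S^{\theta'}_{n(\theta,\theta')})\bigr)^+&\le\delta
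    \qquad\text{for all }\theta'\in\Theta.
    \label{eq:W2}
  \end{align}
  Choose $b$ so that $g(x):=f(x\wedge b)$ satisfies $\E^\theta(f(X)-g(X))<\delta/2$.
  Choose $\eta>0$ so that $\eta f(b)\le\delta/2$ and $g(x+\eta)\le g(x)+\delta/2$ for all $x$,
  and an integer $L\ge1/\kappa(\eta)$.
  For each $m$, $\max_{m\le n\le N}g(S_n)$ increases, as $N\to\infty$,
  to a limit that is at least $g(X)$.
  By bounded convergence we can successively choose $0=N_0<N_1<\dots<N_L$ so that
  \[
    G_i:=\max_{N_{i-1}\le n\le N_i}g(S_n)
    \quad\text{satisfies}\quad
    \E^\theta(g(X)-G_i)^+\le\frac{\delta}{2L}.
  \]
  Then $W_\theta:=\min_{1\le i\le L}G_i$ satisfies \eqref{eq:W1}.

  Now take any $\theta'$.
  The sequence $u_n(\theta')$ defined by \eqref{eq:u} increases within $[0,1]$,
  so $u_{N_i}(\theta')-u_{N_{i-1}}(\theta')\le1/L$ for some $i$.
  Set $n(\theta,\theta'):=N_{i-1}$.
  By Lemma~\ref{lem:flat} and $S_n\le S^{\theta'}_n$,
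  with $P_{\theta'}$-probability at least $1-\eta$,
  \[
    W_\theta\le G_i\le g(S^{\theta'}_{N_{i-1}}+\eta)\le f(S^{\theta'}_{N_{i-1}})+\delta/2.
  \]
  As $W_\theta\le f(b)$ everywhere, \eqref{eq:W2} follows.

  \emph{Step 2: covering the error.}
  Write $(f(X)-W_\theta)^+$ as a countable sum $\sum_ia_i\ind_{A_i}$ with $0<a_i<\infty$.
  By Carath\'eodory's construction of $P_\theta$ from the algebra of local events,
  each $A_i$ is covered by countably many local events $A_{i,l}$
  with $\sum_lP_\theta(A_{i,l})$ as close to $P_\theta(A_i)$ as we wish.
  In view of \eqref{eq:W1}, for suitable covers
  the partial sums of $\sum_{i,l}a_i\ind_{A_{i,l}}$
  are local functions $0\le R_{\theta,1}\le R_{\theta,2}\le\cdots$ with
  \[
    \E^\theta R_{\theta,k}<\delta,
    \qquad
    W_\theta+\lim_{k\to\infty}R_{\theta,k}\ge f(X)\quad\text{everywhere}.
  \]

  \emph{Step 3: neighbourhoods that overlap at most $r$ times.}
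  The $r$ sets $\Theta^{(j)}\setminus\Theta^{(j+1)}$, $0\le j<r$,
  are discrete and partition $\Theta$.
  Enumerate one of them as $\theta_1,\theta_2,\dots$.
  By regularity, $\theta_i$ has an open neighbourhood $O_i$
  whose closure contains no $\theta_l$ with $l\ne i$.
  The sets $U_{\theta_i}:=O_i\setminus\bigcup_{l<i}\overline{O_l}$
  are disjoint open neighbourhoods of the $\theta_i$.
  Doing this for each $j$, we obtain open sets $U_\theta\ni\theta$
  such that every point of $\Theta$ lies in at most $r$ of them.

  \emph{Step 4: patching.}
  Consider the countably many pairs
  \[
    U_{\theta,k}:=\{\theta'\in U_\theta\mid\E^{\theta'}R_{\theta,k}<\delta\},
    \qquad
    Y_{\theta,k}:=W_\theta+R_{\theta,k}.
  \]
  Each $U_{\theta,k}$ is open and contains $\theta$.
  So, in the notation of Lemma~\ref{lem:patch}, $Y^\theta\ge f(X)$ everywhere for every $\theta$.
  Fix $\theta'$ and let $\Lambda:=\{\theta\mid\theta'\in U_\theta\}$,
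  so that $1\le\lvert\Lambda\rvert\le r$.
  For $\theta\in\Lambda$, monotone convergence gives
  $\E^{\theta'}\sup\{R_{\theta,k}\mid\theta'\in U_{\theta,k}\}\le\delta$.
  Combining this with \eqref{eq:W2},
  \[
    \E^{\theta'}Y^{\theta'}
    \le
    \E^{\theta'}\max_{\theta\in\Lambda}f\bigl(S^{\theta'}_{n(\theta,\theta')}\bigr)+2r\delta
    \le
    V_r(f)+2r\delta.
  \]
  The last inequality holds because the test martingale $S^{\theta'}$
  is sampled at no more than $r$ deterministic times.
  The two parts of Lemma~\ref{lem:patch} now give the two statements.
\end{proof}

\subsection{Generic parameter values}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
  First we deal with measurability.
  For each $n$, the $\mu^n$-essential infimum of $(S^\theta_n\mid\theta\in\Theta)$
  has a version $S'_n$ that is the infimum of a countable subfamily.
  Thus $S_n\le S'_n$ everywhere, and $S'_n\le S^\theta_n$ $P_\theta$-almost surely.
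  The random variable $X:=\limsup_nS'_n$ is at least $\limsup_nS_n$
  and has $\E^\theta X\le1$ for all $\theta$.

  Take a countable algebra of local events generating the $\sigma$-algebra on $\Omega$,
  and let $\WWW$ be the countable set of nonnegative rational-valued simple functions over it.
  Put $\delta_k:=\epsilon2^{-k-1}$ for $k\ge1$.
  For each $k$ the sets
  \[
    A(k,W):=\{\theta\mid\E^\theta\lvert X-W\rvert\le\delta_k\},
    \qquad W\in\WWW,
  \]
  cover $\Theta$.
  They are Borel, by the monotone class theorem,
  and so each differs from an open set by a meagre set.
  Call a non-empty open set $U$ \emph{$k$-good}
  if $U\setminus A(k,W_{k,U})$ is meagre for some $W_{k,U}\in\WWW$, which we fix.
  Every non-empty open set meets some $A(k,W)$ in a non-meagre set,
  and therefore contains a $k$-good set.

  Starting from $\UUU_0:=\{\Theta\}$,
  let $\UUU_k$ be a maximal disjoint family of $k$-good sets
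  each of which lies in a member of $\UUU_{k-1}$.
  Each $\UUU_k$ is countable and, by induction and maximality, has dense union.
  If $U\in\UUU_k$ contains $U'\in\UUU_{k+1}$, then
  \[
    \E^\theta\lvert W_{k+1,U'}-W_{k,U}\rvert\le\delta_k+\delta_{k+1}
  \]
  for all $\theta\in U'$ outside a meagre set.
  Such $\theta$ are dense in $U'$ and the left-hand side is continuous,
  so the inequality holds for all $\theta\in U'$.
  In the same way, $\E^\theta W_{1,U}\le1+\delta_1$ whenever $\theta\in U\in\UUU_1$.

  Apply Lemma~\ref{lem:patch}(b) to the pairs $(U,W_{k,U})$, $k\ge1$, $U\in\UUU_k$.
  The sets containing a given $\theta$ form a nested chain,
  so $\E^\theta Y^\theta\le1+2\sum_k\delta_k=1+\epsilon$, and we can take $C=1/(1-\epsilon)$.
  Outside a meagre set, each $\theta$ belongs, for every $k$,
  to $U_k\cap A(k,W_{k,U_k})$ for some $U_k\in\UUU_k$.
  Since $\sum_k\delta_k<\infty$, for such $\theta$ we have $W_{k,U_k}\to X$,
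  and hence $Y^\theta\ge X$, $P_\theta$-almost surely.
\end{proof}

\section{When natural tests cannot catch up}
\label{sec:lower}

In this section the model is non-degenerate and dominated IID.
Together with \eqref{eq:V}, the following proposition gives $\Pi(f)\ge V_r(f)$
and so completes the proof of Theorem~\ref{thm:price}.

\begin{proposition}\label{prop:lower}
  Let the rank be at least $s$, where $1\le s<\infty$, and let $0<C<V_s(f)$.
  There is a bounded process $S$, adapted to the natural filtration,
  with the following properties.
  \begin{enumerate}[(a)]
  \item
    It is a test martingale in its own filtration under every IID measure on $\Omega$,
    and each of its paths is eventually constant, with final value $S_\infty$.
  \item
    No natural test satisfies $C\limsup_n\tilde S_n\ge f(S_\infty)$
    almost surely under each $P_\theta$.
  \end{enumerate}
  It can be chosen to depend only on the observations
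  with indices in a prescribed infinite set $J$.
\end{proposition}

Here the martingale does not depend on $\theta$,
and the natural test is judged by its $\limsup$.
The loss is therefore due to forgetting alone.

The idea is as follows.
The martingale sets aside some fair coin tosses extracted from early observations.
Each time it learns that $\theta$ lies outside one of $s-1$ nested closed sets,
it places a further bet on these tosses.
A natural test has seen the tosses already.
For a suitable $\theta$ it has to reach all $s$ successive payoffs,
and it can be stopped at the largest, which is known in advance.

\subsection{Nested closed sets}

Enumerate a countable algebra generating the $\sigma$-algebra on $\mathbf{Z}$ as $(B_i)$, and put
\[
  d(\theta,\theta'):=\sum_i2^{-i}\lvert Q_\theta(B_i)-Q_{\theta'}(B_i)\rvert.
\]
This is a metric, and its open balls are open in $\Theta$.
Topological terms refer to $d$ only when this is indicated.
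The next lemma is trivial if $d$ generates our topology.
In general we use Kaplansky's compactness argument for weak topologies.

\begin{lemma}\label{lem:thin}
  If $\theta_0\in\overline A$, there is a countable $A'\subseteq A$
  such that $\theta_0\in\overline{A'}$ and, for each $a>0$,
  only finitely many $\theta\in A'$ have $d(\theta,\theta_0)\ge a$.
\end{lemma}

\begin{proof}
  By the Banach--Alaoglu theorem,
  the $k$-tuples $(g_1,\dots,g_k)$ of elements of the unit ball of $L^\infty(\mu^k)$
  form a weak* compact set.
  Each $\theta\in A$ with $d(\theta,\theta_0)<1/k$ defines a weak* open set of tuples by
  \begin{equation}\label{eq:basic}
    \max_{i\le k}\lvert\E^\theta g_i-\E^{\theta_0}g_i\rvert<1/k,
  \end{equation}
  where the $g_i$ are applied to the first $k$ observations.
  These sets cover all tuples because $\theta_0\in\overline A$.
  Let $A_k$ index a finite subcover, and put $A':=\bigcup_kA_k$.
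  Every neighbourhood of $\theta_0$ contains the set of $\theta$ defined by \eqref{eq:basic}
  for some $k$ and some tuple, and so meets $A_k$.
\end{proof}

\begin{lemma}\label{lem:layers}
  If the rank is at least $s$,
  there are disjoint non-empty countable sets $D_1,\dots,D_s\subseteq\Theta$
  such that each $K_j:=D_1\cup\dots\cup D_j$ is closed
  and $D_j\subseteq\overline{D_{j+1}}$ for $j<s$.
\end{lemma}

\begin{proof}
  We ensure by induction that $D_j\subseteq\Theta^{(s-j)}$,
  that $K_j$ is $d$-closed (hence closed),
  and that the points of $D_j$ are $d$-isolated in $K_j$.
  Let $D_1$ consist of one point of $\Theta^{(s-1)}$.

  Given $D_j$ with $j<s$, enumerate it.
  Its $i$th point $\theta$ is not isolated in $\Theta^{(s-j-1)}$ but is $d$-isolated in $K_j$.
  It therefore lies in the closure of
  \[
    \{\theta'\in\Theta^{(s-j-1)}\setminus K_j\mid d(\theta',\theta)<1/i\}.
  \]
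  Thin out this set by Lemma~\ref{lem:thin},
  and let $D_{j+1}$ be the union of the resulting sets over $i$.
  For each $a>0$, only finitely many points of $D_{j+1}$
  are at $d$-distance at least $a$ from $K_j$.
  Hence all $d$-accumulation points of $K_{j+1}$ lie in $K_j$,
  which completes the induction.
\end{proof}

\subsection{The martingale}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
  \emph{Step 1: reduction to coin tossing.}
  Take a test martingale $M$ with $\E f(M^*)>C$, where $M^*:=\max_{1\le j\le s}M_j$.
  We may assume that $M$ is a function of finitely many independent fair bits.
  To see this, first replace $M_j$ by the conditional expectation of $M_s$
  given $\lfloor2^k(M_i\wedge k)\rfloor$, $i\le j$.
  By L\'evy's theorem it tends to $M_j$ almost surely as $k\to\infty$,
  so by Fatou's lemma the strict inequality survives for large $k$.
  We now have a martingale on a finite filtered space whose atoms have positive probabilities.
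  Perturb these probabilities to positive dyadic rationals summing to~1,
  rescale $M_s$ to have mean~1, and recompute the $M_j$ as conditional expectations.
  By continuity, a small perturbation preserves the inequality.

  So let $M=M(\beta)$, where $\beta$ is uniform on $\{0,1\}^\ell$ and $\ell\ge1$.
  Let $b$ be the largest value of $f(M^*)$, and fix $\eta>0$ with
  \begin{equation}\label{eq:margin}
    \E f(M^*)-2sb\eta-\eta>C.
  \end{equation}

  \emph{Step 2: construction.}
  Take $D_j$ and $K_j$ from Lemma~\ref{lem:layers}, a point $\theta_1\in D_1$,
  and a measurable $B\subseteq\mathbf{Z}$ with $0<Q_{\theta_1}(B)<1$.
  Split $J$ into two infinite sets $J'$ and $J''$.

  From the observations indexed by $J'$ we extract bits by the method of \citet{vonNeumann:1951}.
  Group them into consecutive pairs and keep the pairs with exactly one member in $B$;
  each of these gives the bit indicating whether that member comes first.
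  Let $\rho\le\infty$ be the time at which the $\ell$th bit is obtained.
  On $\{\rho<\infty\}$ let $\beta$ consist of the first $\ell$ bits, and let $M:=M(\beta)$.

  For $1\le i<s$, take the process of Lemma~\ref{lem:tests}
  for $U=\Theta\setminus K_i$ and $\delta=\eta/s$,
  and run it on the observations indexed by $J''$.
  Let $T_i\le\infty$ be the time, on the original time scale, at which it first reaches~1.
  Then $P_\theta(T_i<\infty)$ is at most $\eta/s$ for $\theta\in K_i$
  and equals 1 for $\theta\notin K_i$.
  Define
  \[
    S_n:=M_{\nu_n},
    \qquad
    \nu_n:=
    \begin{cases}
      0&\text{if }n<\rho,\\
      1+\lvert\{i\mid T_i\le n\}\rvert&\text{if }n\ge\rho,
    \end{cases}
  \]
  with $M_0:=1$ everywhere.
  This process is adapted and bounded and has at most $s$ jumps.

  Consider any IID measure $Q^\infty$.
  If $Q(B)\in\{0,1\}$, then $S\equiv1$ almost surely.
  Otherwise $\rho<\infty$ almost surely,
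  and $\beta$ is uniform and independent of $(\rho,T_1,\dots,T_{s-1})$.
  Thus $S$ is obtained from $M$ by an independent nondecreasing time change,
  and so is a martingale in its own filtration.
  This proves~(a).
  Moreover, for the open set $O_0:=\{\theta\mid0<Q_\theta(B)<1\}$,
  \begin{equation}\label{eq:level}
    P_\theta(S_\infty=M_j)\ge1-\eta
    \qquad\text{for all }\theta\in D_j\cap O_0,
  \end{equation}
  since such $\theta$ belongs to $K_i$ exactly when $i\ge j$.

  \emph{Step 3: one parameter value at which all payoffs are reached.}
  Suppose that a natural test violates~(b).
  So does the larger process $\hat S_n:=\inf_{\theta\in K_s}\tilde S^\theta_n$,
  which is adapted because $K_s$ is countable.
  For $1\le j\le s$ put
  \[
    A_j:=\bigcup_n\{\rho\le n,\ C\hat S_n>f(M_j)-\eta\},
    \qquad
    O_j:=\{\theta\mid P_\theta(A_j)>1-2\eta\}.
  \]
  As $A_j$ is an increasing union of local events,
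  $\theta\mapsto P_\theta(A_j)$ is a supremum of continuous functions, and $O_j$ is open.
  By \eqref{eq:level}, $D_j\cap O_0\subseteq O_j$.

  In particular, $\theta_1\in D_1\cap O_0\cap O_1$.
  Suppose $\theta_j\in D_j\cap O_0\cap\dots\cap O_j$ and $j<s$.
  Since $D_j\subseteq\overline{D_{j+1}}$,
  the open set $O_0\cap\dots\cap O_j$ contains some $\theta_{j+1}\in D_{j+1}$,
  and this point also lies in $O_{j+1}$.
  We arrive at a point $\theta:=\theta_s\in O_0$
  with $P_\theta(A_1\cap\dots\cap A_s)\ge1-2s\eta$.

  \emph{Step 4: stopping.}
  The natural filtration knows $M^*$ at time $\rho$, so
  \[
    T:=\inf\{n\ge\rho\mid C\tilde S^\theta_n>f(M^*)-\eta\}
  \]
  is a natural stopping time.
  It is finite on $A_1\cap\dots\cap A_s$, because $\tilde S^\theta\ge\hat S$.
  By optional stopping,
  \[
    C
    \ge
    \E^\theta\bigl(C\tilde S^\theta_T\ind_{\{T<\infty\}}\bigr)
    \ge
    \E f(M^*)-2sb\eta-\eta,
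  \]
  which contradicts \eqref{eq:margin}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constant}(b)]
  Take disjoint infinite sets $J_1,J_2,\dots$ of indices.
  Let $S^{(k)}$ be given by Proposition~\ref{prop:lower}
  for $f=\mathrm{id}$, $C=4^k$, $s=4^k+1$, and $J=J_k$,
  and put $S:=\sum_k2^{-k}S^{(k)}$.
  At each time only finitely many $S^{(k)}$ differ from~1.
  Under every IID measure they are independent,
  so $S$ is a test martingale in the filtration they generate.
  The inequality $\limsup_n\tilde S_n\ge c\lim_nS_n$
  would imply $4^k\limsup_n\tilde S_n\ge S^{(k)}_\infty$ as soon as $2^{-k}\le c$,
  contrary to the choice of $S^{(k)}$.
\end{proof}

\begin{remark}
  This $S$ remains a martingale under mixtures of IID measures,
  and enlarging $\Theta$ can only decrease an infimum.
  So Corollary~\ref{cor:constant}(b) also holds for the model of all IID measures
  and, by de Finetti's theorem, for the exchangeability model
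  on any standard Borel space with at least two points.
  What makes conformal test martingales special
  is that their distribution, and not only their definition, is free of $\theta$.
\end{remark}

\begin{remark}
  We cannot take $\epsilon=0$ in Theorem~\ref{thm:uniform},
  even for two Bernoulli measures with parameters $\theta_1,\theta_2\in(0,1)$.
  Use Step~2 with $s=2$, $K_1=\{\theta_1\}$, $\ell=1$, $\eta=1/2$, $M_1=1$, and $M_2=2\beta$.
  Under $P_{\theta_2}$ we have $S_\infty=2\beta$ almost surely,
  so \eqref{eq:goal} with $\epsilon=0$ forces
  $\tilde S^{\theta_2}_n\ge\E^{\theta_2}(2\beta\mid\FFF_n)$.
  Both sides have mean~1 and every finite sequence has positive probability,
  so $\tilde S_n=0$ on $\{\rho\le n,\ \beta=0\}$.
  But with positive $P_{\theta_1}$-probability, $\beta=0$ and $S_\infty=1$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

In the limit, conformal and pivotal test martingales
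gain almost nothing from forgetting, whatever the model.
General test martingales can gain a factor equal to the rank of a non-degenerate dominated IID model,
and no more.
The following questions are not settled here.
\begin{itemize}
\item
  We give no rates.
  How fast can the caps $c_n$ in \eqref{eq:capped} grow
  for the conformal test martingales used in practice?
\item
  Without the IID assumption, Theorem~\ref{thm:compact} is only an upper bound.
  What is the exact price in a general model?
\item
  The price $\Pi(f)$ refers to the worst family of test martingales.
  Uniform convergence is sufficient for a given family to satisfy \eqref{eq:goal};
  it would be useful to have a condition that is also necessary.
\end{itemize}

\end{document}
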